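# Certifying Ritz vectors from a Gaussian start without knowing the gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual bounds for Ritz vectors involve a gap to a part of the spectrum that has not been computed. We show how to dispense with it when the trial space is generated from a Gaussian block by fixed functions of a real symmetric matrix, as in unrestarted block Lanczos and filtered subspace iteration. We assume exact arithmetic and that the space contains no exact eigenvector. Our bounds hold with a prescribed probability and are computed from the run alone, with no further matrix products. The first, evaluated at the exact eigenvalue, is with high probability at most a constant times the angle between the eigenvector and the space generated by one starting vector fewer. The second holds under a checkable condition, and can improve by an arbitrarily large factor on the residual bounds that use the exact gap. We also show that the coefficients of single-vector Lanczos can rarely certify a Ritz vector.

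## 1. Introduction

A small residual does not by itself make an approximate eigenvector accurate. The Davis–Kahan theorem [2] divides the residual by the distance to the other eigenvalues. For Ritz pairs $(\hat\lambda_j,\hat x_j)$ of a symmetric matrix $A$ on a $k$-dimensional space $Q$, with residuals $r_j$, Nakatsukasa [12, Thm. 4.1] showed that a much larger denominator is allowed. For an eigenpair $(\lambda,x)$,

$$
\sin\angle(x,\hat x_1)\le
\frac{\|r_1\|}{\mathrm{Gap}-\sum_{j\ge2}\frac{\|r_j\|^2}{|\lambda-\hat\lambda_j|}}
\sqrt{1+\Big(\sum_{j\ge2}\frac{\|r_j\|}{|\lambda-\hat\lambda_j|}\Big)^2}
\tag{1.1}
$$

whenever the denominator is positive. Here Gap is the distance from $\lambda$ to the spectrum of $A_3=Q_\perp^TAQ_\perp$.

Apart from the scalar $\lambda$, the only unknown in (1.1) is Gap. It concerns exactly the part of $A$ that the computation has not seen. The experiments in [12] estimate it by $\hat\lambda_k-\hat\lambda_1$, and the eigenvalue bounds of Haas and Nakatsukasa [6] need a similar estimate. This raises a question: *if the starting vectors were random, does the run itself contain a rigorous substitute for Gap?*

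We show that it does. The spread $\hat\lambda_k-\hat\lambda_1$ is not such a substitute (Section 5.1). The information lies in the coefficients that express the Ritz vectors in terms of the $b$ Gaussian starting vectors. These define a $k\times b$ matrix $\Phi(t)$, with rows $\phi_j(t)^T$. Let $b\ge2$, and let $Q^-$ be the space generated by the first $b-1$ starting vectors. Under the assumptions of Section 2.1, any fixed eigenpair satisfies, with probability at least $1-2\delta$,

$$
\tan\angle(x,Q)\ \le\ \frac{\sqrt e}{\delta\,\|\Phi(\lambda)\|_F}\ \le\ \frac{\sqrt e}{\delta^2}\,\tan\angle(x,Q^-).
\tag{1.2}
$$

No gap, dimension or norm of $A$ appears. This gives a version of (1.1) without Gap (Theorem 3.1), from which $\lambda$ can be removed by a one-dimensional maximization (Corollary 3.2).

Our main result, Theorem 4.1, treats the Ritz vector directly. With probability $1-\delta$, if a condition on the same quantities holds, then

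$$
\sin\angle(x_i,\hat x_i)\le\frac{135}{\delta}\cdot
\frac{\big(\sum_{j\ne i}\|\phi_j(\lambda_i)\|^2/(\hat\lambda_j-\lambda_i)^2\big)^{1/2}}
{\sum_{j\ne i}\|\phi_j(\lambda_i)\|^2/(\hat\lambda_j-\lambda_i)} .
\tag{1.3}
$$

For $i=1$, this is with high probability of the order of the true error, provided the run with $b-1$ vectors has an eigenvalue error of the same order and an eigenvector error bounded away from $\pi/2$ (Theorem 4.2). By contrast, (1.1) can be arbitrarily pessimistic under the same conditions, even with the exact Gap (Section 4.1). Section 5.2 shows that one starting vector is not enough for a test that sees only the Lanczos coefficients.

The closest earlier work is that of van Dorsselaer, Hochstenbach and van der Vorst [4]. They evaluate the single-vector Lanczos polynomial to bound extreme *eigenvalues* probabilistically, and $\Phi(t)$ is a block counterpart of their polynomial. For randomized subspace iteration, Dong, Martinsson and Nakatsukasa [3] bound and estimate canonical angles, and Wang and Townsend [15] find the distribution of the largest angle. Both use the true spectrum. Epperly and Tropp [5] estimate low-rank approximation errors and variances from a single run, with guarantees in expectation, and also pay with one starting vector. Independent probes give rigorous certificates at the cost of more products with $A$; see [11] for low-rank approximation. Gap could likewise be bounded by a second randomized run on $A_3$, but this would only recover (1.1).

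*Notation.* The matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and fixed orthonormal eigenvectors $x_1,\dots,x_n$. Ritz values are also in increasing order, so $\lambda_i\le\hat\lambda_i$. We write $\hat X=[\hat x_1,\dots,\hat x_k]$, $\hat\Lambda=\operatorname{diag}(\hat\lambda_j)$ and $R=A\hat X-\hat X\hat\Lambda$. The norm $\|\cdot\|$ is the spectral norm, $\delta\in(0,1)$, and $\xi\in\mathbb R^b$ is a standard Gaussian vector independent of everything else.

## 2. Setup

### 2.1. The trial space and the matrix $\Phi$

Let $\Omega\in\mathbb R^{n\times b}$ be standard Gaussian, and let $f_1,\dots,f_m$ be real functions chosen independently of $\Omega$. Put

$$
W=[f_1(A)\Omega,\dots,f_m(A)\Omega],\qquad Q=\operatorname{span}W,\qquad k=mb\ge2 .
$$

Block Lanczos has $f_l(t)=t^{l-1}$. Subspace iteration has $m=1$ and a filter $f=f_1$.

Throughout we assume that, almost surely, *$W$ has full column rank and $Q$ contains no exact eigenvector.* This says that $(A-\lambda I)W$ has full rank for every eigenvalue $\lambda$. The condition is algebraic, so it has probability 0 or 1, and a single run reveals which.

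Write $\hat X=WC$ and define

$$
\Psi(t)=[f_1(t)I_b,\dots,f_m(t)I_b],\qquad \Phi(t)=(\Psi(t)C)^T .
$$

In subspace iteration, $f(A)\Omega=\hat XF$ gives $\Phi(t)=f(t)F^{-T}$. In block Lanczos, one repeats the three-term recurrence with the computed coefficients, replacing $A$ by $t$ and $\Omega$ by $I_b$, and transforms to the Ritz basis. No vector of length $n$ is involved.

Fix an eigenpair $(\lambda,x)$, and omit the argument of $\Psi$ and $\Phi$ when it is $\lambda$. Put

$$
g=\Omega^Tx,\qquad P=I-xx^T,\qquad Y=PW .
$$

Since $P$ commutes with $A$, the matrix $Y$ is a function of $P\Omega$. Hence **$g$ is standard Gaussian and independent of $Y$**. Moreover,

$$
x^TW=g^T\Psi,\qquad \hat X^Tx=\Phi g .
\tag{2.1}
$$

The matrix $Y^TY$ is positive definite by our assumption. The matrix

$$
B=W^T(A-\lambda I)W=Y^T(A-\lambda I)Y
$$

is almost surely nonsingular, so $\lambda$ is not a Ritz value. Indeed, almost every $\Omega$ gives $B$ its largest possible rank. Suppose that $Bc=0$ for such an $\Omega$. The rank cannot increase along the path $\Omega+\tau(A-\lambda I)\Omega$. This forces $c^T\dot Bc=2\|(A-\lambda I)Wc\|^2$ to vanish, so $c=0$.

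### 2.2. Gaussian quadratic forms

Part (a) of the first lemma is standard. A bound of type (b) appears in [7].

**Lemma 2.1.** *Let $H$ be a fixed symmetric matrix.*

*(a) If $H\succeq0$, then $\Pr[\xi^TH\xi<\delta^2\operatorname{tr}H/e]\le\delta$.*

*(b) In general, $\Pr[\xi^TH\xi\ge\operatorname{tr}H]\ge1/14$.*

*Proof.* We may assume $H\neq 0$. Let $h_j$ be its eigenvalues.

(a) Normalize $\sum h_j=1$. Markov's inequality for $\exp(-\xi^TH\xi/2\tau)$ gives
$$\Pr[\xi^TH\xi<\tau]\le\sqrt e\,\prod_j(1+h_j/\tau)^{-1/2}\le\sqrt{e\tau}.$$

(b) Let $Z=\xi^TH\xi-\operatorname{tr}H$, normalized so that $\mathbb EZ^2=2\sum h_j^2=1$. Then $|\mathbb Ee^{iuZ}|=\prod(1+4h_j^2u^2)^{-1/4}\le(1+2u^2)^{-1/4}$. Therefore
$$
\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos uZ}{u^2}\,du
\ge\frac2\pi\int_0^\infty\frac{1-(1+2u^2)^{-1/4}}{u^2}\,du
=\frac{\Gamma(3/4)}{\sqrt{2\pi}\,\Gamma(5/4)}>0.539 .
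$$
By Cauchy–Schwarz, $\Pr[Z\ge0]\ge(\mathbb EZ_+)^2=(\mathbb E|Z|)^2/4>1/14$. ∎

**Lemma 2.2.** *Let $S$ be a random symmetric $2\times2$ matrix whose law is invariant under orthogonal conjugation, and let $s\ge1$. With probability at least $1-4/(\pi s)$,*
$$|S_{12}|\le s|S_{11}|\quad\text{and}\quad|S_{22}|\le s^2|S_{11}|.$$
*If $S\succeq0$, then $\Pr[S_{22}>s^2S_{11}]\le2/(\pi s)$.*

*Proof.* It suffices to treat a fixed matrix in a uniformly rotated basis $v_1,v_2$. If its eigenvalues are $\alpha\ge\beta\ge0$, then
$$S_{11}=\alpha\cos^2\varphi+\beta\sin^2\varphi,\qquad S_{22}=\alpha\sin^2\varphi+\beta\cos^2\varphi,$$
with $\varphi$ uniform. Thus $S_{22}\le\max(1,\tan^2\varphi)S_{11}$, and $\Pr[|\tan\varphi|>s]\le2/(\pi s)$.

In general, factor the quadratic form as $\ell_1(v)\ell_2(v)$ with complex linear forms $\ell_j$. Apply the first case to each $|\ell_j(v)|^2$. With probability at least $1-4/(\pi s)$, we get $|\ell_j(v_2)|\le s|\ell_j(v_1)|$ for $j=1,2$. Both inequalities follow by expanding the product. ∎

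The last lemma measures the effect of dropping a starting vector.

**Lemma 2.3.** *Let $b\ge2$. Let $M=Y^TY$, or let $M=B$ and $\lambda=\lambda_1$. Let $\mu_1\ge\dots\ge\mu_b$ be the eigenvalues of $H=\Psi M^{-1}\Psi^T$, and put $\mu=\mu_2+\dots+\mu_b$. With probability at least $1-\delta$,*
$$(x^TWc)^2\le\delta^{-2}\mu\;c^TMc\qquad\text{whenever }Wc\in Q^- .$$

*Proof.* For such $c$, the last entry of $\Psi c$ is zero. Hence $x^TWc=(g-\tau e_b)^T\Psi c$ for every $\tau$. By Cauchy–Schwarz, it suffices to bound
$$\min_\tau\,(g-\tau e_b)^TH(g-\tau e_b).$$

Replacing $\Omega$ by $\Omega O$, with $O$ orthogonal, replaces $(H,g)$ by $(O^THO,O^Tg)$. So we may replace $e_b$ by $\xi$ without changing the joint law of this minimum and $\mu$.

Condition on $H$, work in its eigenbasis, and take $\tau=g_1/\xi_1$. The form becomes $(1+\tau^2)\mu Z$, where $Z\ge0$ has mean one and is independent of $\tau$. Also $1+\tau^2=1/\sin^2\varphi$ with $\varphi$ uniform. Finally,
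$$\Pr[|\sin\varphi|<\delta\sqrt Z]\le\delta\,\mathbb E\sqrt Z\le\delta .\qquad∎$$

## 3. Bounds via the distance to the trial space

Let $\omega(t)$ be the $\delta$-quantile of $\|\Phi(t)\xi\|$, with $\Phi(t)$ held fixed. It depends only on the singular values of $\Phi(t)$. Lemma 2.1(a) gives
$$\omega(t)\ge\delta\|\Phi(t)\|_F/\sqrt e .$$
A subscript $J$ selects the Ritz pairs with indices in $J$.

**Theorem 3.1.** *In the setting of Section 2.1, let $(\lambda,x)$ be any fixed eigenpair. With probability at least $1-\delta$,*
$$
\tan\angle(x,Q)\le\frac1{\omega(\lambda)} .
\tag{3.1}
$$
*On the same event, for every $J\subset\{1,\dots,k\}$,*
$$
\sin\angle(x,\hat X_J)\le\frac{\sqrt{1+\|R_{J^c}(\hat\Lambda_{J^c}-\lambda I)^{-1}\|^2}}{\omega(\lambda)},
\tag{3.2}
$$
*and*
$$
\omega(\lambda)\le\|R(\hat\Lambda-\lambda I)^{-1}\| .
\tag{3.3}
$$
*If $b\ge2$, then $\tan\angle(x,Q^-)\ge\delta/\|\Phi(\lambda)\|_F$ with probability at least $1-\delta$.*

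*Proof.* Let $H=\Psi(Y^TY)^{-1}\Psi^T$. By (2.1),
$$
\cot^2\angle(x,Q)=\max_{c\ne0}\frac{(g^T\Psi c)^2}{\|Yc\|^2}=g^THg .
$$
(For subspace iteration, compare [3, (3.5)].) The matrix $H$ is independent of $g$, but it is not computable. However, $CC^T=(W^TW)^{-1}$, so
$$
\Phi^T\Phi=\Psi\,(Y^TY+\Psi^Tgg^T\Psi)^{-1}\Psi^T .
$$
Hence $H-\Phi^T\Phi$ is positive semidefinite, of rank at most one.

It follows that the $\delta$-quantile $\omega_0$ of $(\xi^TH\xi)^{1/2}$ satisfies $\omega_0\ge\omega(\lambda)$. Given $Y$, the number $\omega_0$ is fixed, and $(g^THg)^{1/2}<\omega_0$ has probability at most $\delta$. This proves (3.1).

Next let $p=\hat X^Tx$ and $z=x-\hat Xp$. Since $R^T\hat X=0$, we have
$$(\lambda I-\hat\Lambda)p=R^Tx=R^Tz .$$
The rows in $J^c$, together with $\sin^2\angle(x,\hat X_J)=\|z\|^2+\|p_{J^c}\|^2$, give (3.2). This step is Saad's argument [14, Thm. 4.6], also used in [12]. Taking all rows and using $\cot\angle(x,Q)=\|p\|/\|z\|$ gives (3.3).

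Finally, by interlacing, $\|\Phi\|_F^2$ is at least the sum of all but the largest eigenvalue of $H$. Lemma 2.3 with $M=Y^TY$ gives the last claim. ∎

We now remove $\lambda$. Let $j(t)$ be the index of the Ritz value nearest to $t$, taking the smallest index in a tie. Let $\beta(t)$ be the right side of (3.2) with $t$ in place of $\lambda$ and $J=\{j(t)\}$. For fixed $\ell\le k$, put
$$
\mathcal T=\{t<\hat\lambda_\ell:\ t\text{ is not a Ritz value},\ \ \omega(t)\le\|R(\hat\Lambda-tI)^{-1}\|\},
$$
and let $\mathcal T_i=\{t\in\mathcal T:j(t)=i\}$. All of these are determined by the run.

**Corollary 3.2.** *With probability at least $1-\ell\delta$, the following holds. If $\sup_{\mathcal T}\beta<1/\sqrt2$, then*
$$
\lambda_i\in\mathcal T_i,\qquad \sin\angle(x_i,\hat x_i)\le\sup_{\mathcal T_i}\beta\qquad(i=1,\dots,\ell).
$$

*Proof.* Apply Theorem 3.1 to $x_1,\dots,x_\ell$. By (3.3), each $\lambda_i$ lies in $\mathcal T$. By (3.2), $x_i$ makes an angle less than $\pi/4$ with $\hat x_{j(\lambda_i)}$. Two orthogonal vectors cannot both be this close to one line, so $i\mapsto j(\lambda_i)$ is injective. This map is also nondecreasing, with values in $\{1,\dots,\ell\}$, so it is the identity. ∎

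In particular, the test certifies that no eigenvalue among the first $\ell$ has been missed.

**Remark 3.1 (Size of the constant).** By [9, Lem. 1],
$$\omega^2\ge\|\Phi\|_F^2-2\sqrt{\log(1/\delta)}\,\|\Phi^T\Phi\|_F .$$
When $\Phi$ has many comparable leading singular values, the factor $\sqrt e/\delta$ in the first inequality of (1.2) is therefore replaced by a number close to one.

**Remark 3.2 (Two vectors suffice).** Consider block Lanczos with $b\ge2$ and $\lambda_b<\lambda_n$. Let $\pi_m$ be the Chebyshev polynomial of degree $m-1$ for $[\lambda_b,\lambda_n]$. Take a unit vector $c$ orthogonal to $\Omega^Tx_1,\dots,\Omega^Tx_{b-1}$, and put $q=\pi_m(A)\Omega c$. Then $\|q\|\le\|\Omega\|$ and $\Phi(t)^T\hat X^Tq=\pi_m(t)c$. Hence
$$
\|\Phi(t)\|\ge|\pi_m(t)|/\|\Omega\|\qquad\text{for all }t .
$$
If $\lambda_1$ is simple, the bound of Corollary 3.2 with $\ell=1$ therefore decays geometrically, at the Chebyshev rate for the gap $\lambda_b-\lambda_1$. The user does not need to know that gap.

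**Remark 3.3 (Invariant subspaces).** Summing the squares of (3.2) over the eigenvectors $x_i$, $i\in J$, bounds $\|\sin\angle(X_J,\hat X_J)\|_F^2$ with probability $1-|J|\delta$. No separation within the cluster enters.

## 4. Improved error bounds for Ritz vectors

The square root in (3.2) assumes the worst alignment of $z$ with the residuals. We now use the randomness to avoid this loss as well.

Fix $i\le k$. Write $(\lambda,x)=(\lambda_i,x_i)$, $\hat x=\hat x_i$, $\theta=\angle(x,\hat x)$ and $\varepsilon=\hat\lambda_i-\lambda_i>0$. Define
$$
\operatorname{gap}(t)=\min_{j\ne i}|\hat\lambda_j-t|,\qquad
\nu(t)=\sum_{j\ne i}\frac{\|\phi_j(t)\|^2}{\hat\lambda_j-t},\qquad
\eta(t)=\frac1{\nu(t)}\Big(\sum_{j\ne i}\frac{\|\phi_j(t)\|^2}{(\hat\lambda_j-t)^2}\Big)^{1/2}.
$$
Again we omit the argument when it is $\lambda$. Note that gap is the small gap of [12], which involves only $t$ and the Ritz values.

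**Theorem 4.1.** *In the setting of Section 2.1, let $s=27/\delta$. With probability at least $1-\delta$, the following holds. If*
$$
\operatorname{gap}\cdot\,\nu\ge50s^2,
\tag{4.1}
$$
*then*
$$
\hat\lambda_i-\lambda_i\le\frac{3s^2}{\nu},\qquad \sin\angle(x_i,\hat x_i)\le5s\,\eta .
\tag{4.2}
$$
*If each $\|\phi_j\|$ in $\nu$ and $\eta$ is replaced by $|\phi_j^T\xi|$, the same statement holds with $s=2/\delta$, the probability being over $\Omega$ and $\xi$.*

The idea is to regard $\xi$ as the starting component of an artificial eigenvector with eigenvalue $\lambda$. Its effect can be computed, and it is interchangeable with the true component $g$. Similar devices are the knockoff variables of Barber and Candès [1] and the Maurey–Pisier rotation of a Gaussian pair [10].

*Proof.* Put the $i$th Ritz pair first, and let the subscript 2 denote the others. Thus
$$\Delta:=\hat\Lambda-\lambda I=\operatorname{diag}(\varepsilon,\Delta_2),\qquad \|\Delta_2^{-1}\|=1/\operatorname{gap}.$$
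Write
$$
\Phi g=\begin{bmatrix}w\\y\end{bmatrix},\qquad \Phi\xi=\begin{bmatrix}w'\\y'\end{bmatrix}.
$$
By (2.1), $|w|=\cos\theta$ and $\|y\|\le\sin\theta$. The versions of $\nu$ and $\eta$ formed with $\xi$ are
$$\nu'=y'^T\Delta_2^{-1}y',\qquad \eta'=\|\Delta_2^{-1}y'\|/\nu'.$$

*Step 1: symmetry.* Since $C^TBC=\Delta$, the matrices
$$
N:=\Phi^T\Delta^{-1}\Phi=\Psi B^{-1}\Psi^T,\qquad
L:=P\hat X\Delta^{-1}\Phi=YB^{-1}\Psi^T
$$
are functions of $Y$. They are therefore independent of $U=[g,\xi]$. Put
$$S=U^TNU,\qquad E=LUS^{-1},$$
with $E=0$ if $S$ is singular.

Replacing $U$ by $UO$, with $O$ orthogonal, preserves its law and replaces $(S,E)$ by $(O^TSO,EO)$. Apply Lemma 2.2 to $S$, and to $E^TE$ with the indices exchanged. With probability at least $1-6/(\pi s)$,
$$
|S_{12}|\le s|S_{11}|,\qquad |S_{22}|\le s^2|S_{11}|,\qquad \|Ee_1\|\le s\|Ee_2\| .
\tag{4.3}
$$
In Steps 2 and 3 we show that (4.3) and $\operatorname{gap}\cdot\,\nu'\ge25s^2$ imply
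$$
\varepsilon\le\frac{25}{24}\frac{s^2}{\nu'},\qquad \sin\theta\le5s\eta' .
\tag{4.4}
$$
As $6/\pi<2$, this will prove the last statement of the theorem.

*Step 2: the eigenvalue.* We have $S_{22}=w'^2/\varepsilon+\nu'\ge\nu'$, so
$$|S_{11}|\ge\nu'/s^2\ge25/\operatorname{gap}.$$
On the other hand, $S_{11}=w^2/\varepsilon+y^T\Delta_2^{-1}y$, and the last term has modulus at most $1/\operatorname{gap}$. Hence $S_{11}>0$ and
$$w^2/\varepsilon\ge\tfrac{24}{25}S_{11}.$$
This gives the first bound in (4.4).

*Step 3: the eigenvector.* We may assume $s\eta'\le1/5$. We have
$$
Lg=\frac w\varepsilon P\hat x+P\hat X_2\Delta_2^{-1}y,\qquad \|P\hat x\|=\sin\theta .
\tag{4.5}
$$
By Step 2, it follows that
$$
|w|\,\|Lg\|\ge\Big(\frac{w^2}\varepsilon-\frac1{\operatorname{gap}}\Big)\sin\theta\ge\frac{23}{25}S_{11}\sin\theta .
\tag{4.6}
$$

To bound $\|Lg\|$ from above, put $\tau=S_{12}/S_{11}$ and $h=\xi-\tau g$. Then $|\tau|\le s$ and $g^TNh=0$. The number $\sigma=h^TNh=\det S/S_{11}$ satisfies
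$$
\sigma\ge(y'-\tau y)^T\Delta_2^{-1}(y'-\tau y)\ge\nu'-2s\eta'\nu'-\frac{s^2}{\operatorname{gap}}\ge\frac{14}{25}\nu' .
$$
So $S$ is nonsingular. We then have $Ee_2=Lh/\sigma$ and $Lg=S_{11}(Ee_1+\tau Ee_2)$. By (4.3),
$$
\|Lg\|\le2s\,S_{11}\|Lh\|/\sigma .
\tag{4.7}
$$

Let $c=\Delta^{-1}\Phi h$, with first entry $c_1$ and remaining part $c_2=\Delta_2^{-1}(y'-\tau y)$. The relation $g^TNh=0$ reads $wc_1+y^Tc_2=0$. Thus $w^2\|c\|^2\le(\|y\|^2+w^2)\|c_2\|^2\le\|c_2\|^2$, and
$$
|w|\,\|Lh\|\le|w|\,\|c\|\le\|c_2\|\le\eta'\nu'+\frac{s\sin\theta}{\operatorname{gap}} .
$$
Combining this with (4.6) and (4.7) yields
$$
\tfrac{23}{25}\sin\theta\le\tfrac{25}{7}s\eta'+\tfrac17\sin\theta .
$$
Hence $\sin\theta\le\frac{625}{136}s\eta'$, which completes the proof of (4.4).

*Step 4: removing $\xi$.* Fix an $\Omega$ that satisfies (4.1), and put $Z=\|\Delta_2^{-1}y'\|/(\eta\nu)$. Then $\nu'/\nu-Z^2/2$ is a quadratic form in $\xi$ with mean $1/2$. By Lemma 2.1(b), with probability at least $1/14$ over $\xi$,
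$$
\nu'/\nu\ge(1+Z^2)/2\ge\max(1/2,Z).
$$
In that case $\nu'\ge\nu/2$ and $\eta'\le\eta$, so (4.3) implies (4.2).

Thus, if $\Omega$ satisfies (4.1) but violates (4.2), then (4.3) fails with conditional probability at least $1/14$. Such $\Omega$ have probability at most $14\cdot6/(\pi s)<27/s$. ∎

We next show how much the bound can overestimate. A superscript minus refers to the Rayleigh–Ritz process on $Q^-$.

**Theorem 4.2.** *With probability at least $1-2\delta$, if $\nu>0$ and $\varepsilon\le\operatorname{gap}$, then*
$$
\frac{\eta}{\sin\theta}\le\frac8\delta\cdot\frac{1/\nu}{\varepsilon}.
\tag{4.8}
$$
*If $i=1$ and $b\ge2$, then with probability at least $1-\delta$,*
$$
\frac1\nu\le\frac{\varepsilon^-}{\delta^2\cos^2\theta^-}.
\tag{4.9}
$$

*Proof.* The definition of $L$ gives $\hat X_2^TL=\Delta_2^{-1}\Phi_2-y(Ng)^T$. Hence
$$
\eta\nu=\|\Delta_2^{-1}\Phi_2\|_F\le\|L\|_F+\sin\theta\,\|Ng\| .
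$$
By Lemma 2.1(a), $\|L\|_F\le\sqrt e\,\|Lg\|/\delta$ with probability at least $1-\delta$.

Given $\Omega$, the variable $S_{12}$ is centered Gaussian with standard deviation $\|Ng\|$. So $|S_{12}|\ge\|Ng\|$ with conditional probability greater than $0.317$. Lemma 2.2 then gives
$$\Pr\big[\|Ng\|>4.1|S_{11}|/\delta\big]\le\frac{4\delta}{0.317\cdot4.1\,\pi}<\delta .$$

If $\varepsilon\le\operatorname{gap}$, then $|S_{11}|\le1/\varepsilon$, and (4.5) gives $\|Lg\|\le2\sin\theta/\varepsilon$. Since $2\sqrt e+4.1<8$, we obtain (4.8).

For $i=1$, the matrix $N-\phi_1\phi_1^T/\varepsilon$ has trace $\nu$. By interlacing, $\nu$ is at least the sum of all but the largest eigenvalue of $N$. Apply Lemma 2.3 with $M=B$ and $Wc=\hat x_1^-$ to get (4.9). ∎

Conditions (4.1) and (4.2) imply $\varepsilon\le0.06\operatorname{gap}$. So for $i=1$ and $b\ge2$, with probability at least $1-4\delta$, condition (4.1) implies
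$$
\sin\theta\ \le\ \frac{135}{\delta}\,\eta\ \le\ \frac{1080}{\delta^4}\cdot\frac{\varepsilon^-}{\varepsilon\cos^2\theta^-}\cdot\sin\theta .
$$
It remains to remove $\lambda$.

**Corollary 4.3.** *Let $s=27/\delta$. With probability at least $1-\delta$, both of the following hold.*

*(a) If $\mathcal S$ contains $\lambda_i$ and $\operatorname{gap}(t)\nu(t)\ge50s^2$ throughout $\mathcal S$, then*
$$
\sin\theta\le5s\,\sup\{\eta(t):t\in\mathcal S,\ 0<\hat\lambda_i-t\le3s^2/\nu(t)\}.
$$

*(b) Let $i=1$ and $m=1$, and suppose $|f|$ is nonincreasing on $(-\infty,\hat\lambda_1]$. If $\operatorname{gap}(\hat\lambda_1)\nu(\hat\lambda_1)\ge50s^2$, then*
$$
\sin\theta\le6s\,\eta(\hat\lambda_1),\qquad
\eta(\hat\lambda_1)\le1.07\,\Big|\frac{f(\lambda_1)}{f(\hat\lambda_1)}\Big|\,\eta(\lambda_1).
$$

In (a), one can take $\mathcal S=(-\infty,\hat\lambda_1)$ for $i=1$. For $i>1$, one can take $\mathcal T_i$ when the test in Corollary 3.2 succeeds, adding the failure probabilities.

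*Proof.* Part (a) is immediate from Theorem 4.1. For (b), put $d_j=\hat\lambda_j-\hat\lambda_1$ and $\rho=|f(\lambda_1)/f(\hat\lambda_1)|\ge1$. Then $\|\phi_j(\lambda_1)\|=\rho\|\phi_j(\hat\lambda_1)\|$.

Since $(d_2+\varepsilon)/(d_j+\varepsilon)\ge d_2/d_j$, the hypothesis implies (4.1). So $\varepsilon\le0.06(d_2+\varepsilon)$, and therefore
$$0.94(d_j+\varepsilon)\le d_j\le d_j+\varepsilon\qquad(j\ge2).$$
It follows that $\eta(\hat\lambda_1)/(\rho\,\eta(\lambda_1))$ lies between $0.94$ and $1/0.94$, which gives both claims. ∎

**Remark 4.1 (What is and is not sharp).** For subspace iteration, part (b) is a closed formula that inherits the sharpness in Theorem 4.2, up to the factor $1.07\rho$. For block Lanczos, we have proved sharpness only at $t=\lambda$. Maximizing over $t$ loses at most the ratio of the largest to the smallest value of $\eta$ on the set in (a). This ratio can be computed, but we have no a priori bound for it. The constants in this section are large and not optimized, so Theorem 3.1 may often give the smaller number.

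**Remark 4.2 (Scope).** The probabilities refer to a fixed step. To stop adaptively, use $\delta/(m(m+1))$ at step $m$. LOBPCG and restarts with Ritz shifts are not covered, because their filters depend on $\Omega$. Rounding errors are not analyzed.

### 4.1. An example

Let $A=\operatorname{diag}(0,I_M,\kappa I_M)$ with $\kappa>1$, and let $b\ge2$. Use subspace iteration with the quadratic filter determined by
$$f(1)=f(\kappa)=1,\qquad f(0)=\sqrt{2M}/a .$$
As $M\to\infty$, the law of large numbers gives
$$Y^TY/f(0)^2\to a^2I,\qquad B/f(0)^2\to\tfrac12(1+\kappa)a^2I .$$
In the limit, the Ritz values $\hat\lambda_2,\dots,\hat\lambda_b$ equal $(1+\kappa)/2$, and
$$
\tan\theta=\frac a{\|g\|},\qquad \eta=\frac a{\sqrt{b-1}},\qquad \operatorname{gap}\cdot\,\nu=\frac{b-1}{a^2}.
$$
So (4.1) holds for small $a$, and $\eta/\tan\theta=\|g\|/\sqrt{b-1}$ does not depend on $\kappa$.

On the other hand, $\mathrm{Gap}\le1$, because $Q_\perp$ contains eigenvectors for the eigenvalue 1. Also,
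$$
\|r_1\|^2=\frac{1+\kappa^2}2\sin^2\theta-\frac{(1+\kappa)^2}4\sin^4\theta\ge\frac{(\kappa-1)^2}4\sin^2\theta .
$$
For small $a$, both (1.1) and the Davis–Kahan bound therefore overestimate the error by a factor of at least $(\kappa-1)/2$, although they are given the exact gaps.

## 5. What a run cannot certify

### 5.1. The spread of the Ritz values

In [12], $\hat\lambda_k-\hat\lambda_1$ is offered as an estimate of Gap, not as a bound. A random start does not turn it into one.

Let $A=\operatorname{diag}(\gamma,2\gamma,\dots,k\gamma,1)$, so that $n=k+1$. Take $b=k$ and $Q=\operatorname{span}((2I-A)^q\Omega)$. Then $Q=v^\perp$, where $v$ is a unit vector proportional to $(2I-A)^{-q}h$ and the direction of $h$ is uniform. The Ritz values are the zeros of $\sum_jv_j^2/(\lambda_j-t)$, and $\|r_j\|=1/\|(A-\hat\lambda_jI)^{-1}v\|$.

Fix $\Omega$ and let $\gamma\to0$. Interlacing gives $\|r_j\|\le\gamma/|v_j|$ for $j<k$, and $\hat\lambda_j-\lambda_1\ge\gamma$ for $j\ge2$. With $v$ now denoting its limit,
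$$\hat\lambda_k\to1-v_n^2,\qquad \|r_k\|^2\to v_n^2(1-v_n^2).$$

Replace Gap in (1.1) by $\hat\lambda_k-\hat\lambda_1$. The denominator then tends to $1-2v_n^2$, and the square root stays bounded. If $v_n^2<1/2$, the resulting bound is $O(\gamma)$. But the true error is at least $\sin\angle(x_1,Q)\to|v_1|>0$. For fixed $q$, the event $v_n^2<1/2$ has probability tending to one as $k\to\infty$.

### 5.2. One starting vector

Single-vector Lanczos is known to mistake two close eigenvalues for one [13]; see [8] for the related role of the block size. We quantify the consequence for certification.

For $b=1$, the Lanczos coefficients after $m$ steps, the residual norms and $\Phi$ are all functions of the moments $\Omega^TA^j\Omega$, $0\le j\le2m$. By a *test* we mean a measurable set of moment vectors on which we declare that $\angle(x_1,\hat x_1)<\pi/4$. A test is not told $n$.

**Proposition 5.1.** *Consider symmetric matrices, of all sizes, with $\lambda_1$ simple and at least $2m+2$ distinct eigenvalues. If a test makes a false declaration with probability at most $\delta$ on each such matrix, then it makes a declaration with probability at most $4\sqrt{\delta/\pi}$ on each of them.*

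*Proof.* Let $g_j=x_j^T\Omega$ and $u(t)=(1,t,\dots,t^{2m})$. The moment vector is
$$g_1^2u(\lambda_1)+D,\qquad D=\sum_{j\ge2}g_j^2u(\lambda_j).$$
The vectors $u(\lambda_j)$, $j\ge2$, span $\mathbb R^{2m+1}$, so $D$ has a density. Let $\psi(a)$ be the probability of a declaration given $g_1^2=a$.

Run the test on $A\oplus(\lambda_1+\gamma)$, with new starting component $g_0$, and let $\gamma\downarrow0$. Translation is continuous in $L^1$. So, given $g_0$ and $g_1$, the probability of a declaration tends to $\psi(g_0^2+g_1^2)$.

The first Ritz vector is a polynomial in the matrix applied to the starting vector. The zeros of this polynomial are $\hat\lambda_2,\dots,\hat\lambda_m$, whose limits are at least $\lambda_2$. Hence the ratio of its components along the new eigenvector and along $x_1$ tends to $g_0/g_1$. If $|g_0|>|g_1|$, a declaration is therefore false for small $\gamma$. This event has probability $1/2$ and is independent of $g_0^2+g_1^2$. We conclude that $\mathbb E\psi(\chi_2^2)\le2\delta$.

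The ratio of the $\chi_1^2$ density to the $\chi_2^2$ density at $a$ is $\sqrt{2/(\pi a)}$. Splitting at $a=2\delta$ gives
$$
\mathbb E\psi(\chi_1^2)\le\Pr[\chi_1^2\le2\delta]+\frac{\mathbb E\psi(\chi_2^2)}{\sqrt{\pi\delta}}\le4\sqrt{\delta/\pi}.\qquad∎
$$

Together with Remark 3.2, this shows that two is the smallest block size for which the Lanczos coefficients can be relied on to certify the eigenvector of a simple smallest eigenvalue.
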